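# Polynomial-Time Generation of Lipschitz Langevin Trajectories from Frequent, Typical Observations via Annealed Look-Ahead

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of generating a molecular dynamics trajectory of $T$ frames in $\mathbb R^d$ conditioned on terminal states, intermediate frames or masked coordinates. Known bounds for twisted Sequential Monte Carlo need an accurate twist and pay a per-step importance factor that is typically exponential in $d$. We consider Euler-discretized Langevin dynamics with isotropic noise and an arbitrary $L$-Lipschitz drift that can be evaluated. Frames are observed linearly, either exactly or with Gaussian noise. Let $\tau$ be the largest variance that past observations would leave in a freely diffusing frame; for exact keyframes this is their spacing.

If $L\tau\le c/\log^{3/2}(dT/\delta\eta)$, we prove that a single-particle sampler reaches total variation error $\delta$ on the whole path, for all observations outside a set of model probability $\eta$. Its cost is polynomial in $d$, $T$, $1/\delta$ and $\log(1/\eta)$. No convexity, mixing, spatial locality or learned twist is assumed. Conversely, under an exponential hardness assumption for local one-way functions, the problem needs time $2^{\Omega(d)}$ when $L\tau$ is a large constant, even for gradient drifts.

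## 1. Introduction

Upsampling, inpainting and endpoint conditioning all ask for a trajectory that agrees with given information and otherwise follows the correct dynamics. Jiang (2026) treats these tasks as sampling from a reward-tilted path measure, and solves them with nested twisted Sequential Monte Carlo (SMC). That method is exact in the limit of many particles. We ask when the target can be sampled at a cost polynomial in both the system size and the horizon.

Our reference process starts from a fixed $x_0\in\mathbb R^d$ and follows

$$x_t=Ax_{t-1}+b(x_{t-1})\Delta t+\sqrt{\Delta t}\,\xi_t,\qquad t\in[T],\tag{1}$$

where $b$ is $L$-Lipschitz and $\|A\|\le1$. Overdamped Langevin dynamics is the case $A=I$, $b=-\nabla U$. A known harmonic force can be moved into $A$, so that $L$ measures only the anharmonic part. We observe

$$y_t=\Pi_tx_t+\Sigma_t^{1/2}w_t.\tag{2}$$

Here $\Pi_t$ has orthonormal rows (possibly none), $\Sigma_t\succeq0$ is diagonal, and all $\xi_t,w_t$ are independent standard Gaussians. Zero entries of $\Sigma_t$ are hard constraints. The target is the conditional law $Q(x_{1:T}\mid y_{1:T})$. When every $\Sigma_t\succ0$, it is the reference path measure tilted by a Gaussian reward.

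Write $\mathrm{Cov}^0$ for covariances in the linear model $b=0$. The difficulty of the task is governed by the *observation time scale*

$$\tau:=\max_{t\in[T]}\big\|\mathrm{Cov}^0(x_t\mid y_{1:t-1})\big\|,\tag{3}$$

which the Kalman recursion computes without reference to $b$ or to the data. For example:

- We always have $\tau\le T\Delta t$.
- If $A=I$ and each coordinate is observed at least once per time $\tau_0$, with noise variance at most $\sigma^2$, then $\tau\le\tau_0+\sigma\sqrt{\tau_0}$. Different coordinates may be observed at different times.
- If $\|A\|\le1-\alpha\Delta t$ with $\alpha>0$, then $\tau\le1/\alpha$ for every observation scheme.

Theorem 1 shows that $Q$ can be sampled in polynomial time for typical $y$ once $L\tau$ is below an inverse polylogarithm. The dynamics may be chaotic or metastable, and the trajectory may cross many barriers. Theorem 2 shows, under a cryptographic assumption, that this fails when $L\tau$ is a large constant. Under that assumption, the worst-case boundary for Lipschitz drifts is therefore $\tau\approx1/L$, up to a $\log^{3/2}$ factor.

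Sections 4–6 prove the positive result in three steps of increasing scope. Our sampler evaluates the drift in (1), so the result does not cover a coarse-lag kernel available only through samples. The polynomial has a large degree, and we make no claim about practical speed.

## 2. Related Work

Importance weights collapse in high dimension (Bengtsson et al., 2008). In the variance decomposition of Jiang (2026), this appears in the inner term $D_t$, a $\chi^2$ divergence between the twisted and reference transitions. Already for $b=0$, $T=1$ and $y_1=x_1+\sqrt{\Delta t}\,w_1$, that term is at least $(4/3)^{d/2}-1$. The non-asymptotic bounds of Golowich et al. (2026) and Zhu & Lu (2026) are polynomial in the horizon, but they assume an accurate value function and depend on a per-step ratio of this kind.

Other guarantees use product structure (Beskos et al., 2014), or weak and spatially local interactions (Rebeschini & van Handel, 2015). Blanchet et al. (2026) simulate multivariate bridges exactly using a graph of spatial cells. Sharrock et al. (2026) condition a process by acting on its driving noise, as we do. We know of no earlier whole-path guarantee that is polynomial in $d$ and $T$ for general Lipschitz drifts in our regime.

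**Annealed MCMC vs. SMC.** Polynomial-time posterior sampling has been proved under log-concavity on a region carrying the posterior (Nickl & Wang, 2020; Xun et al., 2025). Our annealing path, which adds noise to the observation, is that of Xun et al. (2025). We analyze it through weak Poincaré inequalities (Röckner & Wang, 2001), following Huang et al. (2024).

Several other ideas are borrowed. The covariance estimate adapts Eldan (2013), and passing between noise levels is a localization scheme in the sense of Chen & Eldan (2022). The auxiliary variable of Section 5 is a Hubbard–Stratonovich splitting, as in Bauerschmidt & Bodineau (2019). Kim & Mehta (2024) connect conditional Poincaré inequalities to filter stability, and look-ahead proposals are surveyed by Lin et al. (2013). Gupta et al. (2024) prove cryptographic hardness of posterior sampling for general priors; our lower bound needs the hard prior to come from a Langevin flow with bounded $L\tau$.

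## 3. Annealing Ingredients

Dividing positions by $\sqrt{\Delta t}$ replaces $(L,\tau)$ by $(L\Delta t,\tau/\Delta t)$. We therefore set $\Delta t=1$, except in the two theorems and the proof of Theorem 2. Then $\tau\ge1$. The letters $c,C$ denote absolute constants, and "large $N$" means an integer above an absolute constant. We often use that a standard Gaussian $g$ in dimension at most $N$ has $\mathbb P(|g|>N)\le e^{-N^2/4}$ for large $N$.

For a probability measure $\mu$ with a density, define its *Poincaré defect*

$$\mathrm{def}_K(\mu):=\sup\big\{\mathrm{Var}_\mu f-K\mu(|\nabla f|^2):\ f\text{ locally Lipschitz},\ |f|\le1\big\}\in[0,1].$$

**Lemma 1** (Unbounded test functions). *For locally Lipschitz $h$ with $\mu(h^4)<\infty$,*

$$(\mathrm{Var}_\mu h)^{1/2}\le\big(K\mu(|\nabla h|^2)\big)^{1/2}+2\big(\mathrm{def}_K(\mu)\,\mu(h^4)\big)^{1/4}.$$

A *channel* consists of a hidden $z\sim\gamma:=\mathcal N(0,I_n)$ and outputs

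$$o_t=F_t(z;o_{1:t-1})+\mathcal N(0,I_m),\qquad t\in[k],$$

where $F_t$ is $\epsilon_t$-Lipschitz in $z$ and merely measurable in past outputs. Its *size* is $\max(n,m,k)$ and its *strength* is $(\sum_t\epsilon_t^2)^{1/2}$. Subtracting a known function of the past, we may assume $F_t(0;\cdot)=0$.

We reveal the outputs continuously. For $s\in[0,k]$, let $dY_s=F_{\lceil s\rceil}(z)\,ds+dB_s$, where $B$ is a Brownian motion and $o_t=Y_t-Y_{t-1}$. Let $\mathcal F_s$ be the filtration of $Y$. The posterior of $z$ is

$$\mu_s(dz)\propto\exp\Big(\int_0^s\langle F_{\lceil r\rceil}(z),dY_r\rangle-\tfrac12\int_0^s|F_{\lceil r\rceil}(z)|^2dr\Big)\gamma(dz).\tag{4}$$

**Lemma 2** (Slow variation). *Let the size and strength be at most a large $N$, and let $\bar\mu_s$ be $\mu_s$ conditioned on $|z|\le N$. If $t-1\le s\le s'\le t$ and $s'-s\le N^{-7}$, then $\frac12\bar\mu_s\le\bar\mu_{s'}\le2\bar\mu_s$ except with probability $2e^{-N^2/4}$.*

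## 4. Take 1: weak observations with feedback

We first treat channels of small strength. The observations (2) are not of this type, but Section 5 will find such a channel inside the dynamics. That channel depends on its own past outputs, which is why we allow feedback.

**Proposition 1** (Weak channels). *For large $N$, every channel of size at most $N$ and strength at most $c/\sqrt{\log N}$ satisfies $\mathbb E\,\mathrm{def}_{5/4}(\mu_s)\le1/N$ for all $s$.*

The proof alternates between the next two lemmas, from small spatial scales to large ones.

**Lemma 3** (Covariance from a Poincaré inequality). *If a channel has strength at most $\epsilon$ and $\mathbb E\,\mathrm{def}_2(\mu_s)\le\eta$ for all $s$, then for all $s$ and $\alpha>0$,*

$$\mathbb P\big(\|\mathrm{Cov}(\mu_s)\|>1+\alpha\big)\le ne^{-c\alpha^2/\epsilon^2}+Cn^4\sqrt\eta.$$

**Lemma 4** (Local convexity along the path suffices). *There is an absolute integer $C_1$ with the following property. Take a channel of size and strength at most a large $N$. Let $H:\mathbb R^n\to\mathbb R^n$ be $N$-Lipschitz, and put $\theta=H(z)+g$ with $g$ an independent standard Gaussian. Let $1/N\le\lambda\le1$ and $e^{-N/2}\le\beta\le\lambda/2$, and suppose*

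$$\mathbb P\big(\|\mathrm{Cov}(H(z)\mid\theta,\mathcal F_s)\|>1-\lambda\big)\le\beta\quad\text{for all }s.\tag{5}$$

*Then for each $s$ there is an $\mathcal F_s$-measurable $e\ge0$ with $\mathbb Ee\le N^{C_1}\sqrt\beta$ such that, simultaneously for all measurable $f(z)$ with $|f|\le1$,*

$$\mathrm{Var}(f\mid\mathcal F_s)\le\lambda^{-1}\,\mathbb E\big[\mathrm{Var}(f\mid\theta,\mathcal F_s)\mid\mathcal F_s\big]+e.$$

Condition (5) says that the posterior of $\theta$ is strongly log-concave at typical points. At a single time this does not exclude well-separated modes. The proof uses all times together: the same true $\theta$ is a posterior sample at every $s$, so we can follow its mode back to the prior.

## 5. Take 2: strong observations on a short window

Consider $W$ frames of (1) from any fixed start. Let $y_t=O_tx_t+w_t$, where $O_t$ has at most $d$ rows and may have polynomially large norm. For a large $N$, assume

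$$dW\le N,\qquad W\max_t\|O_t\|\le N/2,\qquad LW\le c/\sqrt{\log N}.\tag{6}$$

**Proposition 2** (Poincaré inequality in the Kalman metric). *Assume (6), and let $\mathsf C=\mathrm{Cov}^0(x_{1:W}\mid y_{1:W})$. There is $e(y)\ge0$ with $\mathbb Ee\le1/N$ such that every locally Lipschitz $f(x_{1:W})$ with $|f|\le1$ satisfies*

$$\mathrm{Var}(f\mid y)\le5\,\mathbb E[\nabla f^\top\mathsf C\,\nabla f\mid y]+e(y).$$

*Moreover, $\mathbb E\,\mathrm{def}_{20}(\mathrm{Law}(\xi_{1:W}\mid y))\le1/N$.*

The proof splits the thermal noise into two halves. One half, added to the drift, is treated as a fictitious observation. Given this observation, the path is an affine function of the other half. The real observations then only change a Gaussian prior, and all nonlinearity sits in a weak channel with feedback.

Proposition 2 lets us sample a window by annealing over its driving noise, with $F(\xi)=(O_tx_t(\xi))_{t\le W}$.

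---

**Algorithm 1** Annealed window sampler

**Require:** map $F$, observation $y$, parameter $N$

1. Draw a standard Brownian bridge $B^\circ$ on $[0,1]$, set $Y_s=sy+B_s^\circ$, and draw $z\sim\gamma$.
2. For $s=N^{-7},2N^{-7},\dots,1$, apply $N^{28}$ lazy Metropolis steps with proposal $\mathcal N(z,N^{-10}I)$ and target proportional to $\exp(-|z|^2/2+\langle Y_s,F(z)\rangle-s|F(z)|^2/2)$.
3. **Return** $z$.

---

**Lemma 5** (Correctness of annealing). *Let $y=F(z)+w$ be a one-block channel of size and strength at most a large $N$, with $\mathbb E\,\mathrm{def}_{20}(\mu_s)\le\eta$ for all $s$. Given $y$, the output of Algorithm 1 is within total variation $1/N+Z(y)$ of $\mathrm{Law}(z\mid y)$, where $\mathbb EZ\le N^C(\sqrt\eta+e^{-N})$.*

## 6. Take 3: any horizon with look-ahead

Over a long horizon, the map from noise to path can have an exponentially large Lipschitz constant, so Take 2 does not apply directly. However, Proposition 2 gives each filtering distribution a weak Poincaré constant $O(\tau)$, independent of the window length. This makes the filter forget its start at rate $\Omega(1/\tau)$.

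**Proposition 3** (A logarithmic look-ahead suffices). *Let $y_t=O_tx_t+w_t$ for $t\le T$, with time scale at most $\tau$. If $7\tau\log N+1\le W<T$ and (6) holds, then*

$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(x_1\mid y_{1:T}),\mathrm{Law}(x_1\mid y_{1:W})\big)\le C\sqrt d\,WN^{-1/4}.$$

In SMC terms, the likelihood of the next $W$ observations is a twist accurate enough to make outer weights unnecessary. Algorithm 1 replaces the inner importance sampler, so this twist is never evaluated.

Hard constraints are handled by a small perturbation that is undone at the end. For sufficiently large absolute constants $C_0,C_2$, set

$$N_0=\lceil\max\{dT,1/\delta,\log(1/\eta),C_0\}\rceil,\qquad\varsigma=N_0^{-4},\qquad N=N_0^6,$$

$$N_1=\lceil(N/\eta)^{C_2}\rceil,\qquad W=\min\{T,\lceil14\tau\log N_1\rceil+1\}.$$

---

**Algorithm 2** Annealed look-ahead

**Require:** $x_0$, the model (1)–(2), observations $y$

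1. Set $\tilde y=y+\mathcal N(0,\varsigma^2I)$ and $O_t=(\Sigma_t+\varsigma^2I)^{-1/2}\Pi_t$.
2. For $t=1,\dots,T$, run Algorithm 1 on frames $t,\dots,\min(T,t+W-1)$, started from $x_{t-1}$, with observations $(\Sigma_r+\varsigma^2I)^{-1/2}\tilde y_r$ at those frames. Keep only the first frame $x_t$.
3. Draw $y'$ from the Gaussian conditional law of the observation (2) given $(x_{1:T},\tilde y)$.
4. **Return** $\big(x_t+\Pi_t^\top(y_t-y'_t)\big)_{t\le T}$.

---

**Theorem 1** (Polynomial cost in dimension and horizon). *There are absolute constants $c,C>0$ such that the following holds for the model (1)–(2). Let $\delta,\eta\in(0,1/2]$ and $\mathcal L=\log(dT/(\delta\eta))$. Suppose that*

$$L\tau\le c\,\mathcal L^{-3/2}\qquad\text{or}\qquad LT\Delta t\le c\,\mathcal L^{-1/2}.$$

*Then Algorithm 2 uses at most $(dT\mathcal L/\delta)^C$ drift evaluations, random draws and elementary real operations. For every $y$ outside a set of model probability at most $\eta$, its output is within total variation $\delta$ of $Q(\cdot\mid y)$.*

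The dependence on $\eta$ allows rare events. If $y$ is drawn from the model conditioned on an event of probability $q$, take $\eta=\delta q$. The average error is then at most $2\delta$, and $q$ enters both the cost and the condition only through $\log(1/q)$.

## 7. Limits

### 7.1. Infrequent observations

**Assumption 1.** There are constants $\kappa,\gamma_0>0$ and maps $G:\{\pm1\}^k\to\{\pm1\}^m$, with $k\le m\le\kappa k$, as follows. Each output reads at most $\kappa$ inputs, and each input affects at most $\kappa$ outputs. For infinitely many $k$, no randomized circuit of size $2^{\gamma_0k}$, given $G(s)$ for uniform $s$, finds with probability at least $2^{-\gamma_0k}$ an $s'$ with $G(s')$ within Hamming distance $\gamma_0m$ of $G(s)$.

This holds if there is an exponentially secure pseudorandom generator with linear stretch and constant output locality (see Applebaum, 2017). Indeed, one can fix the small fraction of high-degree inputs, and a uniform string is exponentially unlikely to lie near the range.

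**Theorem 2** (Hardness at constant lag). *Under Assumption 1 there are constants $L,c>0$ such that the following holds for infinitely many $d$, and every integer $T_0\ge L$ bounded by a fixed polynomial in $d$. Take $A=I$, $x_0=0$, $\Delta t=1/T_0$, $T=3T_0$ and $y=x_T$, so that $\tau=3$. There is a potential $U$ with $L$-Lipschitz gradient and $\int e^{-2U}<\infty$ such that, for $b=-\nabla U$, no randomized circuit of size $2^{cd}$ samples the signs of $x_{T_0}$ given $y$ with average total variation error at most $1/2$.*

### 7.2. Atypical observations

The exceptional set in Theorem 1 cannot be removed, however small $L\in(0,1]$ is. Take $A=I$, $\Delta t=1$, $T=2$, $x_0=0$, and observe $x_2=Re_1$. Write $x^\perp$ for the last $d-1$ coordinates. Let $b(x)=Lh(x^\perp)e_1$, where $h=(1-|x^\perp-a|)_+$ and $1\le|a|\le4$.

The posterior density of $x_1^\perp$ is proportional to $\exp(-|x^\perp|^2-(R-Lh)^2/4)$. For $R\ge Cd\log d/L$, it concentrates on the unit ball around $a$. There are at least $2^{d-1}-1$ choices of $a$ with disjoint open balls, and each drift query tests only one. Hence $2^{\Omega(d)}$ queries are needed for this endpoint.

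## 8. Conclusion

For Euler-discretized Lipschitz dynamics and typical linear observations, conditional generation has polynomial cost in dimension and horizon when $L\tau$ is below an inverse polylogarithm. Under Assumption 1, it is exponentially hard when $L\tau$ is a large constant. It remains open to close the logarithmic gap, to obtain a practical exponent, and to treat coarse-lag kernels given only by a sampler.

---

Appendices A.1–A.4 prove the results leading to Theorem 1, in the order stated. Appendix A.5 proves Theorem 2.

## A. Proof Details

### A.1. Omitted Proofs from Section 3

*Proof of Lemma 1.* Let $h_M$ be $h$ clipped to $[-M,M]$. Its standard deviation is at most $(K\mu|\nabla h|^2)^{1/2}+M\,\mathrm{def}_K(\mu)^{1/2}$. Also $\|h-h_M\|_{L^2(\mu)}\le\mu(h^4)^{1/2}/M$. Add the two bounds and optimize over $M$. □

*Proof of Lemma 2.* Put $h=s'-s$. Except with probability $2e^{-N^2/4}$, the true $z$ has norm at most $N$ and $|B_{s'}-B_s|\le\sqrt hN$. Then $|Y_{s'}-Y_s|\le hN^2+\sqrt hN$. On the ball of radius $N$ we have $|F_t|\le N^2$, so the exponent in (4) changes by at most $\frac32hN^4+\sqrt hN^3\le\frac12\log2$ in absolute value. □

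### A.2. Omitted Proofs from Section 4

*Proof of Lemma 3.* Write $F_s,\epsilon_s$ for $F_{\lceil s\rceil},\epsilon_{\lceil s\rceil}$. Put $F_s=\epsilon_sG$, where $G$ is 1-Lipschitz and $G(0)=0$. Bars denote centering under $\mu_s$.

The innovation $dI_s=dY_s-\mu_s(F_s)ds$ is a Brownian motion, and Itô's formula in (4) gives $d\mu_s(\phi)=\mathrm{Cov}_{\mu_s}(\phi,F_s)\,dI_s$. Hence

$$d\,\mathrm{Cov}(\mu_s)=\sum_iM_i\,dI^i_s-\mathrm{Cov}(z,F_s)\mathrm{Cov}(F_s,z)\,ds,\qquad M_i=\epsilon_s\,\mu_s(\bar z\bar z^\top\bar G_i).$$

Thus $\mathrm{Cov}(\mu_s)\preceq I+Z_s$, where $Z_s=\int_0^s\sum_iM_i\,dI^i$.

Let $v,v'$ be unit vectors and $S$ a matrix of Frobenius norm 1. Each of the functions $h=v\cdot\bar z$, $v'\cdot\bar G$ and $\bar z^\top S\bar G$ has fourth moment at most $C\mu_s(1+|z|^8)$. Lemma 1 gives

$$\mathrm{Var}\,h\le4\mu_s|\nabla h|^2+e_s,\qquad e_s:=C\big(\mathrm{def}_2(\mu_s)\,\mu_s(1+|z|^8)\big)^{1/2}.$$

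By Cauchy–Schwarz and $\mathrm{def}_2\le1$, we have $\mathbb Ee_s^2\le Cn^4\sqrt\eta$.

The first two choices of $h$ give $\|\mathrm{Cov}\,z\|,\|\mathrm{Cov}\,G\|\le4+e_s$. For the third, $\nabla h=S\bar G+(DG)^\top S^\top\bar z$, so $\mu_s|\nabla h|^2\le4(4+e_s)$. Therefore

$$v^\top\Big(\sum_iM_i^2\Big)v=\epsilon_s^2\sup_S\mu_s\big[(v\cdot\bar z)\,\bar z^\top S\bar G\big]^2\le\epsilon_s^2(4+e_s)(64+17e_s).$$

By Markov's inequality, $V_s:=\int_0^s\|\sum_iM_i^2\|\,dr$ stays below $C\epsilon^2$, except with probability $Cn^4\sqrt\eta$.

For symmetric $Z,M$, the second derivative of $r\mapsto\mathrm{Tr}\,e^{Z+rM}$ at zero is at most $\mathrm{Tr}(e^ZM^2)$. Thus $e^{-u^2V_s/2}\,\mathrm{Tr}\,e^{uZ_s}$ is a nonnegative supermartingale started at $n$. Markov's inequality, optimized over $u>0$, gives

$$\mathbb P(\lambda_{\max}(Z_s)>\alpha,\ V_s\le C\epsilon^2)\le ne^{-\alpha^2/(2C\epsilon^2)}.\qquad\square$$

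*Proof of Lemma 4.* **Step 1: truncation.** Assume $H(0)=0$. Let $E=\{|z|\le N\}$, and let bars now denote conditioning on $E$. On $E$ we have $|H|\le D:=N^2$.

We have $\overline{\mathrm{Cov}}(H\mid\theta,\mathcal F_s)\preceq\mathrm{Cov}(H\mid\theta,\mathcal F_s)/\mathbb P(E\mid\theta,\mathcal F_s)$. By Markov's inequality, the denominator is at least $1-\beta$ except with probability $\beta$. Put $\lambda'=\lambda-\beta$, and note that $(1-\lambda)/(1-\beta)\le1-\lambda'$.

Let $\nu_s=e^{-V_s}$ be the density of $\theta$ given $\mathcal F_s$ under $\bar{\mathbb P}$. Then

$$\nabla^2V_s=I-\overline{\mathrm{Cov}}(H\mid\theta,\mathcal F_s)\succeq(1-D^2)I,$$

and all derivatives of $V_s$ of order at least two are bounded. Let $\mathcal B_s$ be the set where $\nabla^2V_s\not\succeq\lambda'I$. Since $\bar{\mathbb P}\le2\mathbb P$, (5) gives $\bar{\mathbb E}\,\nu_s(\mathcal B_s)\le4\beta$.

**Step 2: a gradient bound.** Fix $s$, and let $P_r$ be the semigroup generated by $\Delta-\nabla V_s\cdot\nabla$. The bound $\nabla^2V_s\succeq-D^2I$ implies (Bakry et al., 2014, Section 4.7)

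$$|\nabla P_r\varphi|^2\le e^{2D^2r}P_r|\nabla\varphi|^2,\qquad|\nabla P_r\varphi|^2\le\Big(D^2+\frac1{2r}\Big)\|\varphi\|_\infty^2.\tag{7}$$

Suppose $|\varphi|\le1$ and $|\nabla\varphi|\le2D$. Using the first bound for $r\le1/(2D^2)$ and the second afterwards gives $|\nabla P_r\varphi|^2\le11D^2$ for all $r$.

By Bochner's formula, $\psi(r)=P_r|\nabla P_{t-r}\varphi|^2$ satisfies $\psi'\ge2\lambda'\psi-22D^4P_r1_{\mathcal B_s}$. Integrating,

$$|\nabla P_t\varphi|^2\le e^{-2\lambda't}P_t|\nabla\varphi|^2+22D^4\int_0^tP_r1_{\mathcal B_s}\,dr.\tag{8}$$

Let $K_s=P_{N^2+1}$. For any measurable $|\varphi|\le1$, apply (8) to $P_1\varphi$ with $t=N^2$. Since $e^{-2\lambda'N^2}\le e^{-N}\le\beta$,

$$|\nabla K_s\varphi|\le\Gamma_s:=\Big(4D^2\beta+22D^4\int_0^{N^2}P_r1_{\mathcal B_s}\,dr\Big)^{1/2}.$$

Invariance of $\nu_s$ gives $\bar{\mathbb E}\,\nu_s(\Gamma_s)\le N^C\sqrt\beta$.

The function $\Gamma_s$ does not depend on $\varphi$. For a finite partition $(S_i)$ of $\mathbb R^n$, we may therefore choose $\varphi=\sum_i\pm1_{S_i}$ separately for each point and each coordinate. This gives

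$$\sum_i|\nabla K_s1_{S_i}|\le n\Gamma_s.\tag{9}$$

**Step 3: following the true point.** Take a grid $0=s_0<\dots<s_J=s$ that contains the integers below $s$, has mesh at most $N^{-7}$, and has $J\le2N^8$. Index all objects by $j$. Put $q_0=\nu_0$ and $q_j=q_{j-1}K_j$, so that $q_j$ is $\mathcal F_{s_j}$-measurable. With $\theta$ the true value, define

$$d_j=\bar{\mathbb E}\,\|K_j(\theta,\cdot)-q_j\|_1.$$

Markov kernels contract $\|\cdot\|_1$, so

$$d_j\le d_{j-1}+\bar{\mathbb E}\,\|K_j(\theta,\cdot)-K_{j-1}K_j(\theta,\cdot)\|_1.\tag{10}$$

To bound the last term we use the duality argument of Ledoux (1994). For the semigroup of $\nu_{j-1}$,

$$\nu_{j-1}[\varphi(f-P_tf)]=\int_0^t\nu_{j-1}[\nabla P_r\varphi\cdot\nabla f]\,dr.$$

Taking the supremum over $|\varphi|\le1$ and using (7) gives $\nu_{j-1}|f-K_{j-1}f|\le N^C\nu_{j-1}|\nabla f|$. Apply this to $f=K_j1_{S_i}$, sum using (9), and refine the partition. The result is

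$$\int\|K_j(\theta,\cdot)-K_{j-1}K_j(\theta,\cdot)\|_1\,\nu_{j-1}(d\theta)\le N^C\nu_{j-1}(\Gamma_j).$$

Given $\mathcal F_{s_j}$, the true $\theta$ has law $\nu_j$. By Lemma 2, $\nu_j$ and $\nu_{j-1}$ are within a factor 2 of each other, except with $\bar{\mathbb P}$-probability $4e^{-N^2/4}$. Hence the last term of (10) is at most $N^C\sqrt\beta$.

It remains to bound $d_0$. A standard Gaussian conditioned on a convex set is a 1-Lipschitz image of a standard Gaussian (Caffarelli, 2000). So $\nu_0$ is an $(N+1)$-Lipschitz image of one. The Gaussian inequality $\gamma|f-\gamma f|\le\sqrt{\pi/2}\,\gamma|\nabla f|$ (Pisier, 1986), applied with (9), gives $d_0\le2Nn\,\nu_0(\Gamma_0)$.

Thus $d_J\le N^C\sqrt\beta$. Since $\nu_sK_s=\nu_s$, convexity gives $\bar{\mathbb E}\|\nu_s-q_J\|_1\le d_J$. Consequently

$$\Xi:=\int\|K_s(\theta,\cdot)-\nu_s\|_1\,\nu_s(d\theta)\quad\text{satisfies}\quad\bar{\mathbb E}\,\Xi\le N^C\sqrt\beta.$$

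**Step 4: variance decomposition.** Let $\varphi(\theta)=\bar{\mathbb E}[f\mid\theta,\mathcal F_s]$. Then $\nabla\varphi=\overline{\mathrm{Cov}}(f,H\mid\theta,\mathcal F_s)$, so $|\nabla\varphi|\le D$ and

$$|\nabla\varphi|^2\le(1-\lambda')\overline{\mathrm{Var}}(f\mid\theta,\mathcal F_s)+D^21_{\mathcal B_s}.$$

By (8),

$$\mathrm{Var}_{\nu_s}\varphi=2\int_0^{N^2+1}\nu_s|\nabla P_r\varphi|^2dr+\mathrm{Var}_{\nu_s}(K_s\varphi)\le\frac{\nu_s|\nabla\varphi|^2}{\lambda'}+N^C\nu_s(\mathcal B_s)+2\Xi.$$

Now use the law of total variance, together with $1+(1-\lambda')/\lambda'=1/\lambda'\le1/\lambda+2\beta N^2$. This proves the claim under $\bar{\mathbb P}$, with an error $e'$ that is independent of $f$ and has $\bar{\mathbb E}e'\le N^C\sqrt\beta$.

Finally let $\pi=\mathbb P(E\mid\mathcal F_s)$. Conditional means minimize squared error, so

$$\mathrm{Var}(f\mid\mathcal F_s)\le\pi\overline{\mathrm{Var}}(f\mid\mathcal F_s)+4(1-\pi),$$

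$$\pi\,\bar{\mathbb E}[\overline{\mathrm{Var}}(f\mid\theta,\mathcal F_s)\mid\mathcal F_s]\le\mathbb E[\mathrm{Var}(f\mid\theta,\mathcal F_s)\mid\mathcal F_s].$$

Take $e=\pi e'+4(1-\pi)$. □

*Proof of Proposition 1.* Fix $n,m,k$. Let $\mathcal D(\epsilon,\kappa)$ be the supremum of $\mathbb E\,\mathrm{def}_{1+\kappa}(\mu_s)$ over all $s$ and all channels of these dimensions with strength at most $\epsilon$. Put $p=4C_1+18$ and $R=16p^2$.

**Inductive step.** We claim that for large $N\ge\max(n,m,k)$, $\kappa\in(0,1]$ and $\epsilon\le c_0\kappa/\sqrt{\log N}$,

$$\mathcal D(\epsilon/\sqrt R,\kappa/2)\le N^{-p}\quad\Longrightarrow\quad\mathcal D(\epsilon,\kappa)\le N^{-1}.\tag{11}$$

Take $H(z)=\sqrt{R-1}\,z$. Given $\theta$, we have $z=\sqrt{R-1}\,\theta/R+z'/\sqrt R$ with $z'\sim\gamma$. The outputs form a channel for $z'$ of strength at most $\epsilon/\sqrt R$, and

$$\mathrm{Cov}(H\mid\theta,\mathcal F_s)=(1-1/R)\,\mathrm{Cov}(z'\mid\theta,\mathcal F_s).$$

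Apply Lemma 3 with $\alpha=\kappa/(4R)$. It gives (5) with $\lambda=(1-\kappa/4)/R$ and failure probability at most

$$N\exp\Big(-\frac{c\kappa^2}{16R\epsilon^2}\Big)+CN^{4-p/2}\le\beta:=N^{-2C_1-4},$$

provided $c_0$ is a small absolute constant. Lemma 4 and the hypothesis of (11) now give

$$\mathrm{Var}_{\mu_s}f\le\frac{1+\kappa/2}{1-\kappa/4}\,\mu_s|\nabla f|^2+e,\qquad\mathbb Ee\le2RN^{-p}+N^{-2}\le N^{-1}.$$

The fraction is at most $1+\kappa$, which proves (11).

**Base case.** Let $\epsilon\le c_0/(4\sqrt{\log N})$, and define

$$N_j=N^{p^j},\qquad\epsilon_j=(4p)^{-j}\epsilon,\qquad\kappa_j=2^{-j}/4.$$

Every such triple satisfies the side conditions of (11). It suffices to show $\mathcal D(\epsilon_j,\kappa_j)\le1/N_j$ for one $j$.

Let $r^2=8N^2p^j$. Except with probability $2e^{-r^2/8}$, both the true $z$ and the vector of block increments of $B$ up to time $s$ have norm at most $r$. On this event, the exponent in (4) is at most $3\epsilon_jr^2$ in absolute value on the ball of radius $r$.

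The Gaussian restricted to this ball has Poincaré constant at most 1. Comparing densities, the restriction of $\mu_s$ has Poincaré constant at most $\exp(6\epsilon_jr^2)=\exp(48N^2\epsilon4^{-j})$. For large $j$ this is at most $1+\kappa_j$. The defect of $\mu_s$ is then at most $4\mu_s(|z|>r)$. Therefore $\mathcal D(\epsilon_j,\kappa_j)\le6e^{-N^2p^j}\le1/N_j$. □

### A.3. Omitted Proofs from Section 5

*Proof of Proposition 2.* Put $u_t=x_t-Ax_{t-1}$. The map $u\mapsto x$ is invertible and affine, with linear part of norm at most $W$, and $x_t$ is $\sqrt t$-Lipschitz in $u$. The dynamics read

$$u=a(u)+\xi,\qquad a_t(u)=b(x_{t-1}).$$

Each $a_t$ reads only $u_{1:t-1}$, and $\sum_t\mathrm{Lip}(a_t)^2\le\epsilon^2$ for $\epsilon=LW$. We may assume $\epsilon\le0.04$. Then $u\mapsto\xi$ and its inverse are both 2-Lipschitz.

Up to a known shift, $y=\Lambda u+w$ with $\|\Lambda\|\le N/2$. This is a one-block channel for $\xi$ of size and strength at most $N$. At time $s$, the information in $\mathcal F_s$ is that of an observation $\sqrt s\Lambda u+w$. We apply Lemma 4 with

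$$H=u+a(u),\qquad\theta=H+g.$$

Define independent standard Gaussians $z=(\xi-g)/\sqrt2$ and $w'=(\xi+g)/\sqrt2$, and let $o=\theta/\sqrt2$. Direct substitution gives

$$u=(o+z)/\sqrt2,\qquad o=\sqrt2\,a(u)+w'.\tag{12}$$

Conditioning on $(\theta,\mathcal F_s)$ thus amounts to conditioning on $o$ and on $y''=\sqrt{s/2}\,\Lambda z+w$. Given $y''$ alone,

$$z=z_0(y'')+S_sz',\qquad S_s=(I+s\Lambda^\top\Lambda/2)^{-1/2},$$

where $z'$ and $w'$ are independent standard Gaussians. By (12),

$$o_t=\sqrt2\,a_t\big((o+z_0+S_sz')/\sqrt2\big)+w'_t.$$

The right side reads $o$ only through $o_{1:t-1}$. For each fixed $y''$, this is a channel for $z'$ of strength at most $\epsilon$. Let $\mu'$ be its final posterior. Proposition 1, with $N^p$ in place of $N$, gives $\mathbb E\,\mathrm{def}_{5/4}(\mu')\le N^{-p}$ when $c$ in (6) is small enough.

Given $(o,y'')$, the vector $H$ is a $(1+\epsilon)/\sqrt2$-Lipschitz function of $z'$. By Lemma 1,

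$$\|\mathrm{Cov}(H\mid\theta,\mathcal F_s)\|\le\frac{(1+\epsilon)^2}2\Big(\sqrt{5/4}+2\big(\mathrm{def}_{5/4}(\mu')\,\mu'|z'|^4\big)^{1/4}\Big)^2.$$

By Cauchy–Schwarz and Markov's inequality, this is at most $3/4$ except with probability $CN^{2-p/2}\le N^{-2C_1-4}$. Lemma 4 with $\lambda=1/4$ yields

$$\mathrm{Var}(f\mid y)\le4\,\mathbb E[\mathrm{Var}(f\mid\theta,y)\mid y]+e',\qquad\mathbb Ee'\le N^{-2}.$$

Given $(\theta,y)$, the vector $u$ equals $S_1z'/\sqrt2$ plus a constant. Moreover $S_1^2/2\preceq(I+\Lambda^\top\Lambda)^{-1}=\mathrm{Cov}^0(u\mid y)$. The inequality for $\mu'$ therefore gives

$$\mathrm{Var}(f\mid y)\le5\,\mathbb E[\nabla_uf^\top\mathrm{Cov}^0(u\mid y)\nabla_uf\mid y]+e,\qquad\mathbb Ee\le N^{-2}+4N^{-p}\le N^{-1}.$$

This quadratic form is invariant under the affine change from $u$ to $x$, which proves the first claim. The second follows because $\mathrm{Cov}^0(u\mid y)\preceq I$ and $u\mapsto\xi$ is 2-Lipschitz. □

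*Proof of Lemma 5.* The path $Y$ built by the algorithm has the same joint law with the true $z$ as the channel. So the targets are the posteriors $\mu_s$. Except with probability $N^Ce^{-N^2/4}$, at every stage the conclusion of Lemma 2 holds and $|Y_s|\le N^2+N$. Fix such a path and a stage with target $\mu$.

The negative log-density of $\mu$ is $4N^3$-Lipschitz on the ball of radius $2N$. Put $r=N^{-5}$. For $z\sim\mu$, the proposal $z+rg$ has acceptance probability at least $1/2$, outside an event of probability at most $\zeta:=\mu(|z|>N)+e^{-N^2/4}$.

For measurable $|f|\le1$, put

$$f_r(z)=\mathbb E_gf(z+rg),\qquad\Omega(z)=\mathbb E_g(f(z+rg)-f(z))^2.$$

Then $|f_r-f|^2\le\Omega$. Also $\nabla f_r=r^{-1}\mathbb E_g[g(f(z+rg)-f(z))]$, so $|\nabla f_r|^2\le\Omega/r^2$. The Metropolis Dirichlet form satisfies $\mu(\Omega)\le4\mathcal E(f)+4\zeta$. Applying the defect inequality to $f_r$ gives

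$$\mathrm{Var}_\mu f\le N^{11}(\mathcal E(f)+\zeta)+2\,\mathrm{def}_{20}(\mu).\tag{13}$$

We may assume $\zeta\le1/2$, since the bound below is otherwise trivial. Start the chain from the previous target conditioned on $|z|\le N$. Its density relative to $\mu$ is at most 4.

Let $4f_i$ be the density after $i$ steps. Then $0\le f_i\le1$, and laziness gives $\mathrm{Var}f_i-\mathrm{Var}f_{i+1}\ge\mathcal E(f_i)/2$. Averaging (13) over $i<N^{28}$,

$$\mathrm{Var}f_{N^{28}}\le2N^{-17}+N^{11}\zeta+2\,\mathrm{def}_{20}(\mu).$$

The total variation error is at most twice the square root of this. Removing the conditioning on the start adds a term of mean at most $e^{-N^2/4}$.

Errors add over the $N^7$ stages. The deterministic part is at most $2\sqrt2N^{-3/2}\le1/N$. The remainder has the stated mean, and averaging it over the bridge defines $Z(y)$. □

### A.4. Omitted Proofs from Section 6

*Proof of Proposition 3.* Write $\Phi(x)=Ax+b(x)$, and note that $\mathrm{Lip}(\Phi)^2\le6/5$. Restarting the linear model from a known frame only reduces its conditional covariances. So every restarted window has time scale at most $\tau$.

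**Step 1: variance decay.** Condition throughout this step on $x_1$. Let $\phi$ be a coordinate of $\xi_2$ clipped at $M=N^{1/4}$. For $t\ge2$, define

$$\phi_t=\mathbb E[\phi\mid x_t,y_{2:t-1}]=\mathbb E[\phi\mid x_t,y_{2:t}],\qquad V_t=\mathbb E\,\mathrm{Var}(\phi_t\mid y_{2:t-1}).$$

Then $V_2\le1$.

Fix $t\le W$ and condition on $y_{2:t}$. By Proposition 2, the law of $x_t$ has $\mathrm{def}_{5\tau}\le e_t$, where $\mathbb Ee_t\le1/N$. Let $X_r=\Phi(x_t)+B_r$ for an independent Brownian motion $B$, so that $X_1=x_{t+1}$. The law of total variance and the Gaussian Poincaré inequality show that the law of $X_r$ has $\mathrm{def}_{6\tau+r}\le e_t$. For $r\le1$ we have $6\tau+r\le7\tau$.

Let $h_r(x)=\mathbb E[\phi_t\mid X_r=x]$ and $v(r)=\mathrm{Var}\,h_r(X_r)$. Let $\rho_r$ be the density of $X_r$. Both $\rho_r$ and $h_r\rho_r$ solve the heat equation. Integration by parts, as in Chen et al. (2022), gives

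$$v'(r)=-\mathbb E|\nabla h_r(X_r)|^2\le-\frac{v(r)-M^2e_t}{7\tau}.$$

Also $v(0+)\le\mathrm{Var}(\phi_t\mid y_{2:t})$, whose mean is at most $V_t$, and $h_1(X_1)=\phi_{t+1}$. Hence

$$V_{t+1}\le e^{-1/(7\tau)}V_t+N^{-1/2},\qquad\text{so}\qquad V_{W+1}\le N^{-1}+WN^{-1/2}.$$

Clipping changes a standard Gaussian by at most $3/M^2$ in mean square. Write $y=y_{1:W}$. Summing over coordinates,

$$\mathcal I:=\mathrm{Tr}\,\mathrm{Cov}\big(\mathbb E[\xi_2\mid x_{W+1},x_1,y]\ \big|\ x_1,y\big)\quad\text{satisfies}\quad\mathbb E\,\mathcal I\le10\,dWN^{-1/2}.\tag{14}$$

**Step 2: from Fisher information to total variation.** Fix $y$, and let $p_a$ be the law of $x_{W+1}$ given $x_1=a$ and $y$. It depends on $a$ only through $\Phi(a)$. The gradient of $p_a(S)$ with respect to $\Phi(a)$ is $\mathrm{Cov}(1_S(x_{W+1}),\xi_2\mid x_1=a,y)$.

For any finite partition $(S_i)$ into sets of positive Lebesgue measure, Cauchy–Schwarz therefore gives

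$$\sum_i\big|\nabla_a\sqrt{p_a(S_i)}\big|^2\le\tfrac14\mathrm{Lip}(\Phi)^2\,\mathcal I\le\mathcal I.$$

By Proposition 2, $\mathrm{Law}(x_1\mid y)$ has $\mathrm{def}_{5\tau}\le e$ with $\mathbb Ee\le1/N$. Apply Lemma 1 to $h(a)=\sum_i\varepsilon_i\sqrt{p_a(S_i)}$, where the $\varepsilon_i$ are independent random signs. Square and average over the signs. Since $\mathbb E_\varepsilon h^4\le3$,

$$\sum_i\mathrm{Var}\big(\sqrt{p_{x_1}(S_i)}\mid y\big)\le10\tau\,\mathbb E[\mathcal I\mid y]+8\sqrt{3e}.$$

Let $x_1'$ be an independent copy of $x_1$ given $y$. Twice the left side is the mean of $\sum_i(\sqrt{p_{x_1}(S_i)}-\sqrt{p_{x_1'}(S_i)})^2$, which dominates the squared total variation on the partition. Refine the partition, and use (14) and $\tau\le W$. This gives

$$\mathbb E\,\mathrm{TV}(p_{x_1},p_{x_1'})\le C\sqrt d\,WN^{-1/4}.$$

By convexity, the same bound holds for the mean distance between $\mathrm{Law}(x_1,x_{W+1}\mid y)$ and the product of its marginals. The later observations are generated from $x_{W+1}$ and independent noise. Data processing lets us replace $x_{W+1}$ by $y_{W+1:T}$, which is the claim. □

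*Proof of Theorem 1.* Rescale to $\Delta t=1$, and let $\Pi$ be the block-diagonal matrix with blocks $\Pi_t$.

**Step 1: the perturbed time scale.** In the linear model, $\mathrm{Cov}^0(x_{1:T})\succeq I/4$, so $\mathrm{Cov}^0(y_{1:t-1})\succeq I/4$. Also $\mathrm{Cov}^0(x_t)\preceq TI$. The matrix $G$ of the best linear predictor of $x_t$ from $y_{1:t-1}$ thus satisfies $GG^\top\preceq4TI$. Applying this predictor to $\tilde y$ shows that the perturbed observations have time scale at most $\tau+4T\varsigma^2\le2\tau$.

**Step 2: the look-ahead loop.** We have $W\max_t\|O_t\|\le N_0^5\le N/2$ and $\log N_1\le C\mathcal L$. Since $W\le\min(T,C\tau\mathcal L)$, either hypothesis of the theorem implies (6) with $N_1$ in place of $N$.

Given $\tilde y$, the target is a Markov chain with kernels $\mathrm{Law}(x_t\mid x_{t-1},\tilde y_{t:T})$. The error of Line 2 is at most the sum over $t$ of the errors of its kernels, each averaged over $x_{t-1}$ drawn from the target. After also averaging over $\tilde y$, the observations $\tilde y_{t:T}$ given $x_{t-1}$ follow the restarted model.

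For each $t$, Proposition 3 with parameter $N_1$ bounds the effect of truncating the observations. This effect is zero if the window reaches $T$. Proposition 2 with parameter $N_1$, applied to $\sqrt s\,O_t$ for each $s\in[0,1]$, verifies the hypothesis of Lemma 5 with defect $1/N_1$. So Line 2 has error at most $T/N+Z_1$, where

$$\mathbb EZ_1\le N^C(N_1^{-1/4}+e^{-N}).$$

**Step 3: restoring the constraints.** Suppose Line 2 were exact. Then $(x,y')$ would be a draw of the path and its observation given $\tilde y$. In particular, $y$ and $y'$ would be independent copies given $\tilde y$.

The reference path has density $p(x)\propto e^{-|\xi(x)|^2/2}$, and $x\mapsto\xi(x)$ is 3-Lipschitz. Given $y$, the residual $\zeta=x-\Pi^\top y$ has law

$$\nu_y(d\zeta)\propto p(\zeta+\Pi^\top y)\,\omega(d\zeta).$$

Here $\omega$ is the product of Lebesgue measure on $\ker\Pi$ and the law of $-\Pi^\top\Sigma^{1/2}w$. It does not depend on $y$, even when $\Sigma$ is singular. The ideal output is $\Pi^\top y+\zeta'$ with $\zeta'\sim\nu_{y'}$. Its error is therefore at most $\mathbb E[\mathrm{TV}(\nu_y,\nu_{y'})\mid y]$.

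Except with probability $2e^{-N_0^2/4}$, we have $|y-y'|\le h:=2\varsigma N_0$. Consider the set of $\zeta$ for which at least one of the paths $\zeta+\Pi^\top y$ and $\zeta+\Pi^\top y'$ has $|\xi|\le N_0$. On this set the two unnormalized log-densities differ by at most $4hN_0$. Hence

$$\mathrm{TV}(\nu_y,\nu_{y'})\le8hN_0+\mathbb P(|\xi|>N_0\mid y)+\mathbb P(|\xi|>N_0\mid y').$$

This step contributes at most $16N_0^{-2}+Z_2$, where $\mathbb EZ_2\le4e^{-N_0^2/4}$.

**Step 4: conclusion.** For large $C_0$ and $C_2$, the deterministic errors total at most $\delta/2$, and $\mathbb E(Z_1+Z_2)\le\delta\eta/2$. Markov's inequality for $\mathbb E[Z_1+Z_2\mid y]$ gives the error bound. The algorithm makes $TN^{35}$ Metropolis steps, each simulating at most $T$ frames, which gives the cost. □

### A.5. Omitted Proofs from Section 7

*Proof of Theorem 2.* We first use a potential that changes twice, and then remove the time dependence. Arguments in parentheses denote physical time.

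**Construction.** The state is $(z,v)\in\mathbb R^k\times\mathbb R^m$, started at zero. Fix $S$ with $14/(\gamma_0S^2)\le0.05$. Let $\Lambda$ be a large constant and $\Delta t\le1/(2\Lambda)$. Below, $o(k)$ denotes $k$ times a quantity that tends to zero as $\Lambda\to\infty$, uniformly in $k$ and $\Delta t$.

The three unit time intervals use the potentials

$$U_1=-\tfrac\Lambda2|z|^2,\qquad U_2=-S\sum_j\psi(v_j)\tilde G_j(z),\qquad U_3=\Lambda|z|^2.$$

These amplify a seed, record its image under $G$, and erase the seed.

After the first interval, $z(1)\sim\mathcal N(0,M^2I)$, where

$$M^2=\Delta t\sum_{i<T_0}(1+\Lambda\Delta t)^{2i}\in[\Lambda/2,e^{2\Lambda}].$$

The seed $s=\mathrm{sign}\,z(1)$ is uniform.

Choose a smooth $\phi:\mathbb R\to[-1,1]$ equal to the sign function outside $[-1,1]$. Let $\tilde G_j(z)$ be the multilinear extension of $G_j$, evaluated at $(\phi(z_i/\sqrt M))_i$. Let $\psi(v)=M^{1/4}\psi_0(v/M^{1/4})$, where $\psi_0$ is smooth, equals the identity on $[-1,1]$, is locally constant outside $[-2,2]$, and has $|\psi_0'|\le1$. The Hessian of $U_2$ has bounded entries and boundedly many nonzero entries per row, so its norm is bounded.

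**The recording is accurate.** In the second interval, the force on each $z_i$ is $O(SM^{-1/4})$. The force on $v_j$ is at most $S$ in absolute value. It equals $SG_j(s)$ whenever $|v_j|\le M^{1/4}$ and $s_iz_i\ge\sqrt M$ for every input $i$ of $G_j$.

At each step, these conditions fail with probability tending to zero as $M\to\infty$. Indeed, $v_j$ and $z_i-z_i(1)$ have bounded second moments, while $z_i(1)$ is Gaussian with standard deviation $M$. Therefore

$$\mathcal R:=\sum_{\text{second interval}}\Delta t\;\mathbb E\big|\nabla U_2+(0,SG(s))\big|^2=o(k).$$

It follows that $\mathbb E|v(3)-SG(s)|^2\le2\mathcal R+6m\le7m$. By Markov's inequality, $\mathrm{sign}\,v(3)$ is within Hamming distance $\gamma_0m/2$ of $G(s)$ with probability at least $0.95$.

**The endpoint can be imitated.** Given $z(2)$, we have $z(3)\sim\mathcal N(\alpha z(2),\sigma^2I)$ with $0\le\alpha\le e^{-2\Lambda}$ and $\sigma^2\ge1/(8\Lambda)$.

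Define a comparison law with two changes. The second interval uses the drift $(0,SG(s))$, and $z(3)$ is drawn afresh from $\mathcal N(0,\sigma^2I)$. Under this law, the endpoint given $s$ is $\mathcal N(0,\sigma^2I)\otimes\mathcal N(SG(s),3I)$, which can be sampled from $G(s)$ alone. By the chain rule, the relative entropy of the true law of $(s,x_T)$ with respect to the comparison law is at most

$$\mathcal K:=\frac{\mathcal R}2+\frac{\alpha^2\,\mathbb E|z(2)|^2}{2\sigma^2}=o(k).$$

**Removing the time dependence.** Write $x=(z,v)$, and append an independent clock coordinate $q$ with constant drift $J$. Thus $d=k+m+1$. Take $R=C'(d+T)$ and $J=RT$ for a large constant $C'$. With probability at least $0.97$, every step has $|x_t|\le R$ and $|q_t-Jt\Delta t|\le J\Delta t/4$.

Let $U^{(t)}$ be the potential used at step $t$, and define

$$U(x,q)=\sum_{t<T}\chi\Big(\frac q{J\Delta t}-t\Big)\chi_0(x/R)\,U^{(t)}(x)-Jq+\mathrm{dist}\big((x,q),\mathcal B\big)^2.$$

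Here $\chi$ is smooth, equals 1 on $[-1/4,1/4]$, and is supported in $(-1/2,1/2)$. The cutoff $\chi_0$ is smooth, equals 1 on the unit ball, and vanishes outside radius 2. The set $\mathcal B$ is the ball of radius $R+4J$.

On $|x|\le2R$ we have $|U^{(t)}|=O(R^2)$ and $|\nabla U^{(t)}|=O(R)$. Since $J\Delta t\ge R$, the gradient of $U$ is $L$-Lipschitz for some constant $L\ge2\Lambda$ depending only on $\kappa,\gamma_0$. The last term makes $e^{-2U}$ integrable. On the event above, the dynamics of $U$ coincide with the three-interval dynamics. The two path laws are therefore within total variation $0.03$.

**Reduction.** Suppose a circuit has average error at most $1/2$ for $U$. Its error for the three-interval dynamics is then at most $0.56$. Let $s'$ be the signs it returns for $z(1)$.

With probability at least $1-0.56-2(0.05)>1/3$, both $G(s')$ and $G(s)$ lie within distance $\gamma_0m/2$ of $\mathrm{sign}\,v(3)$. In that case $s'$ solves the problem in Assumption 1.

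Now feed the circuit the imitated endpoint, with an independent Gaussian clock value. Let $\pi'$ be its new success probability. Data processing gives $\mathcal K\ge\frac13\log(1/\pi')-\log2$, so $\pi'\ge e^{-3\mathcal K}/8$. For a sufficiently large constant $\Lambda$ and large $k$, this is at least $2^{-\gamma_0k/2}$.

The finitely many input bits that the circuit reads can be sampled with polynomial overhead and error $2^{-2\gamma_0k}$. For small $c$, a circuit of size $2^{cd}$ therefore contradicts Assumption 1. □
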